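\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{On a Converse of the Ergodic Theorem\\ for Individual Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a converse of the algorithmic ergodic theorem in which no measure
is given in advance. A two-sided binary sequence is Martin-L\"of random, in
Levin's uniform sense, for some stationary measure if and only if the ergodic
averages converge for every partial computable binary observable defined along
its shift trajectory. Nothing is required of the values of the limits.

A one-sided sequence is Martin-L\"of random for the uniform measure if and only
if it is normal and its shifts visit every effectively open set with some
limiting frequency. Six fixed sets suffice. Hence the ergodic theorem for
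effectively open sets is unstable already for the Bernoulli shift: whenever the
randomness deficiency is $o(n)$ but unbounded, one of these six frequencies
does not exist.
\end{abstract}

\section{Introduction}

In this paper we ask how much randomness follows from the mere convergence of
ergodic averages.

V'yugin~\cite{Vyu98} proved Birkhoff's theorem for Martin-L\"of random
sequences. He later found that this law differs from the classical limit
theorems~\cite{Vyu14}. Call a law stable if, for some unbounded nondecreasing
computable function $\sigma$, it holds for all sequences whose first $n$ digits
have randomness deficiency at most $\sigma(n)+O(1)$. The law of large numbers
is stable. So is Birkhoff's theorem for a computable ergodic transformation and
an everywhere defined computable observable. But V'yugin constructed, by
cutting and stacking, a non-ergodic transformation for which no $\sigma$ works.

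Several converses of the ergodic theorem are known; see Veltri~\cite{Vel26} for
a recent account. G\'acs, Hoyrup and Rojas~\cite{GHR11} characterized Schnorr
randomness by typicality for all computable mixing systems. Franklin and
Towsner~\cite{FrT14} constructed, for any sequence that is not Martin-L\"of
random, a computable measure preserving transformation whose averages diverge
at it. Extending a theorem of Ku\v{c}era~\cite{Kuc85}, Bienvenu
et al.~\cite{BDHMS12} and Franklin et al.~\cite{FGMN12} showed that a sequence
is Martin-L\"of random if and only if its shifts visit each effectively open
set with frequency equal to its measure. In all these results a measure is
given, and either the transformation is constructed from a test or the value
of the limit is prescribed.

We use only the shift and only the existence of limits. Borrowing a term of
von Mises, we call a sequence a \emph{collective} if the following holds.
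Suppose that an algorithm, placed at any position of the sequence and not told
the number of this position, reads finitely many digits and answers 0 or 1.
Then its answers have a limiting frequency. Our main result,
Theorem~\ref{th-main}, says that a two-sided sequence is a collective if and
only if it is Martin-L\"of random, in Levin's uniform sense, for some
stationary measure. This measure need not be computable or ergodic. So the
ergodic theorem, stated for such observables, implies every other effective law
of stationary processes.

For one-sided sequences we treat the uniform measure. Theorem~\ref{th-one} says
that a normal sequence is Martin-L\"of random as soon as six fixed effectively
open sets have limiting frequencies along its trajectory. Every unbounded
deficiency of order $o(n)$ therefore destroys one of these limits
(Corollary~\ref{cor-inst}).

There are classical analogues. Gray and Kieffer~\cite{GrK80} showed that a
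process satisfies the ergodic theorem for all bounded measurable functions if
and only if it is asymptotically mean stationary. Nadkarni~\cite{Nad90}
characterized Borel automorphisms without an invariant probability by
compressibility; see also Hochman~\cite{Hoc19}. Borel constructions of this
kind use limiting frequencies freely, whereas our observables must halt after
finitely many steps. The main tool for overcoming this is
Lemma~\ref{lem-limit}. It shows that in a non-random collective most positions
would be able to compute such limits.

Section~\ref{sec-prelim} fixes the notation, Section~\ref{sec-random} treats
sequences that are random for a stationary measure, and
Section~\ref{sec-conv} proves the converse theorems.

\section{Preliminaries}\label{sec-prelim}

Let $\Omega=\{0,1\}^{\mathbb N}$ and $\hat\Omega=\{0,1\}^{\mathbb Z}$. The
letter $X$ denotes either space, and $T$ is the left shift. The trajectory of
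$\omega$ consists of the points $T^k\omega$, where $k\ge0$ for $\Omega$ and
$k\in\mathbb Z$ for $\hat\Omega$. If $T^k\omega\in E$, we call $k$ a visit to
$E$. Intervals are finite intervals of integers, and logarithms are binary. Put
$$
A_nf(y)=\frac1n\sum_{k=0}^{n-1}f(T^ky).
$$
We write $A_nE$ when $f$ is the indicator of a set $E$. A sequence $\omega$ is
generic for a measure $P$ if $A_nE(\omega)\to P(E)$ for all clopen $E$. It is
normal if it is generic for the uniform measure $B_{1/2}$.

A partial function on $X$ is computable if it is computed by an algorithm that
uses the argument as an oracle. An \emph{observable} is such a function with
values in $\{0,1\}$. A sequence $\omega$ is a \emph{collective} if
$\lim_nA_nf(\omega)$ exists for every observable $f$ defined on the whole
trajectory of $\omega$. Indicators of clopen sets are observables, so every
collective is generic for some stationary measure.

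For the basic theory of randomness see Li and Vit\'anyi~\cite{LiV97}. Let $P$
be computable. A sequence is Martin-L\"of random for $P$ if and only if it lies
in only finitely many terms of every computable sequence of clopen sets $E_u$
with $\sum_uP(E_u)<\infty$. For $B_{1/2}$ on $\Omega$ this means that the
deficiency $dm(\omega^n)=n-Km(\omega^n)$ is bounded. Here $\omega^n$ is the
prefix of length $n$ and $Km$ is monotonic complexity.

A \emph{test of stationarity} is a lower semicomputable function
$X\to[0,\infty]$ whose integral is at most 1 for every stationary probability
measure. These measures form an effectively compact class, so the following
results of Levin~\cite{Lev73} apply; see Bienvenu et al.~\cite{BGHRS11}. There
is a test of stationarity $\mathbf t$ that dominates every other one up to a
constant factor. Moreover, $\mathbf t(\omega)<\infty$ if and only if $\omega$
is uniformly random for some stationary measure.\footnote{For computable
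measures, uniform randomness is the usual Martin-L\"of randomness. Our proofs
use only the test $\mathbf t$.} We call such sequences \emph{stationary
random}. In $\hat\Omega$ this property is shift invariant, because
$\mathbf t\circ T$ and $\mathbf t\circ T^{-1}$ are tests.

Throughout, $\epsilon=1/100$. Split each effectively open set
$\{\epsilon\mathbf t/4>m\}$, $m\ge1$, into disjoint cylinders. List all these
cylinders, together with empty sets if necessary, in a computable sequence
$C_0,C_1,\dots$. Then
\begin{equation}\label{eq-C}
\epsilon\mathbf t/4-1\le\sum_u1_{C_u}\le\epsilon\mathbf t/4.
\end{equation}
Thus $\sum_uQ(C_u)\le\epsilon/4$ for every stationary $Q$, and a sequence that
is not stationary random lies in infinitely many $C_u$.

We also need a standard compactness fact.

\begin{lemma}\label{lem-comp}
Let $\varphi$ be a rational valued function of finitely many digits with
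$\int\varphi\,dQ<0$ for all stationary $Q$. Then one can effectively find $L$
such that $A_L\varphi<0$ everywhere.
\end{lemma}
{\it Proof}. The property of $L$ is decidable. If for each $L$ there were a
point $y_L$ with $A_L\varphi(y_L)\ge0$, a weak limit point of the measures
$\frac1L\sum_{k<L}\delta_{T^ky_L}$ would be stationary and would violate the
hypothesis. $\triangle$

\section{Stationary random sequences}\label{sec-random}

\subsection{Frequencies}

The next proposition is V'yugin's theorem~\cite{Vyu98}, in the version for the
class of stationary measures given by Shen~\cite{She23}. We only check that its
proof allows partial observables.

\begin{proposition}\label{pr-forward}
Every stationary random sequence is a collective.
\end{proposition}
{\it Proof}. Fix an observable $f$ and rational numbers $a<b$. Let $N(y)$ be
the supremum of the numbers of upcrossings of $(a,b)$, with strict
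inequalities, by $A_1f(y),\dots,A_nf(y)$. The supremum is over those $n$ for
which $f$ is defined at $y,\dots,T^{n-1}y$. The function $N$ is lower
semicomputable. It is at most the number of upcrossings for the indicator of
$\{f=1\}$. By Bishop's inequality~\cite{Bis67,She23}, the integral of the
latter over any stationary measure is bounded by a constant depending only on
$a$ and $b$. So $N$ is finite at every stationary random sequence. $\triangle$

The next proposition says that a non-random sequence with the correct word
frequencies is non-random for all stationary measures at once.

\begin{proposition}\label{pr-generic}
If $\omega$ is stationary random and generic for a computable measure $P$, then
$\omega$ is Martin-L\"of random for $P$.
\end{proposition}
{\it Proof}. Let $E_u$ be a computable sequence of clopen sets with
$\sum_uP(E_u)<\infty$. Compute rational numbers $\alpha_u$ with
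$P(E_u)<\alpha_u<P(E_u)+2^{-u}$. Put
$$
G_{u,M}=\{y\in E_u: A_nE_u(y)<\alpha_u\mbox{ for some }n\le M\},
\qquad G_u=\bigcup_MG_{u,M}.
$$
Along any trajectory, moving from left to right, we can cover the visits to
$G_{u,M}$ in $[0,N)$ by disjoint subintervals of $[0,N+M)$ in which $E_u$ has
frequency below $\alpha_u$. So there are at most $\alpha_u(N+M)$ such visits.
Integrating and letting $N$, and then $M$, tend to infinity, we get
$Q(G_u)\le\alpha_u$ for every stationary $Q$.

Hence $\sum_u1_{G_u}$ is a multiple of a test of stationarity, and $\omega$
lies in finitely many $G_u$. By genericity, $\omega\in E_u$ implies
$\omega\in G_u$. $\triangle$

\subsection{A counting form of the universal test}

Let $d:\hat\Omega\to\mathbb Z$ be partial computable. It sends position $k$ of
$\omega$ to position $k+d(T^k\omega)$. Let $N_d(\omega)$ be the number of
positions sent to 0. The first assertion below is the mass transport principle.
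The second uses bracket matching, which goes back to Meshalkin~\cite{Mes59};
compare the invariant allocations of Holroyd and Peres~\cite{HoP05}.

\begin{proposition}\label{pr-count}
Every $N_d$ is a test of stationarity on $\hat\Omega$. For some $d$ we have
$N_d\ge\epsilon\mathbf t/4-1$.
\end{proposition}
{\it Proof}. The function $N_d$ is lower semicomputable, and
$\int N_d\,dQ=\sum_kQ\{d=-k\}\le1$ for stationary $Q$.

We effectively construct disjoint clopen sets $F_0,F_1,\dots$ and define $d$ on
them so that, along every trajectory, $d$ sends the visits to $F_u$ bijectively
onto the visits to $C_u$. This implies $Q(F_u)=Q(C_u)$ for stationary $Q$. It
also gives $N_d=\sum_u1_{C_u}$, which suffices by (\ref{eq-C}).

At step $u$ let $G$ be the complement of $\bigcup_{i<u}F_i$. Then
$Q(G)>Q(C_u)$ for all stationary $Q$. By Lemma~\ref{lem-comp} we find $L$ such
that every interval of length $L$ contains more visits to $G$ than to $C_u$.
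At each time $k$ write an opening bracket if $T^ky\in C_u$, and then a closing
bracket if $T^ky\in G$. In the usual matching, every opening bracket is closed
within $L$ steps. Let $F_u$ consist of those $y\in G$ whose closing bracket at
time 0 is matched, and let $d(y)$ be the time of its partner. Both are
determined by the brackets in $[-L,0]$. $\triangle$

\section{Converse of the ergodic theorem}\label{sec-conv}

\subsection{Results}

\begin{theorem}\label{th-main}
For a two-sided sequence $\omega\in\hat\Omega$ the following are equivalent:
\begin{itemize}
\item[(i)] $\omega$ is stationary random;
\item[(ii)] $\omega$ is a collective;
\item[(iii)] $N_d(\omega)<\infty$ for every partial computable $d$.
\end{itemize}
\end{theorem}

A random sequence for a computable ergodic measure is generic~\cite{Vyu98}.
With Proposition~\ref{pr-generic}, this gives the following corollary.

\begin{corollary}
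Let $P$ be a computable stationary ergodic measure on $\hat\Omega$. A sequence
is Martin-L\"of random for $P$ if and only if it is a collective and is generic
for $P$.
\end{corollary}

On $\Omega$ an observable sees only the digits from its own position onwards,
and (ii) no longer implies (i). For example, $1000\dots$ is a collective. It is
not stationary random, since the word $10^n$ has probability at most $1/(n+1)$
under every stationary measure. For the uniform measure the converse still
holds.

\begin{theorem}\label{th-one}
There are effectively open sets $U_1,\dots,U_6\subseteq\Omega$ such that the
following are equivalent for every $\omega\in\Omega$:
\begin{itemize}
\item[(i)] $\omega$ is Martin-L\"of random for $B_{1/2}$;
\item[(ii)] $\omega$ is normal and $\lim_nA_nU(\omega)$ exists for every
effectively open $U$;
\item[(iii)] $\omega$ is a normal collective;
\item[(iv)] $\omega$ is normal and $\lim_nA_nU_i(\omega)$ exists for
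$i=1,\dots,6$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor-inst}
Let $\omega\in\Omega$ satisfy $dm(\omega^n)=o(n)$. Then all six limits in (iv)
exist if and only if $dm(\omega^n)$ is bounded. For at least one $i$, the law
``$\lim_nA_nU_i(\omega)$ exists'' is not stable.
\end{corollary}

Sections~\ref{sec-clock} and~\ref{sec-constr} apply to both spaces.
Theorem~\ref{th-main} is proved in Section~\ref{sec-main}, and
Theorem~\ref{th-one} and Corollary~\ref{cor-inst} in Section~\ref{sec-one}.

\subsection{Method of clocks}\label{sec-clock}

We first show that a violation of stationarity lets most positions compute an
upper bound for their own numbers.

\begin{lemma}\label{lem-clock}
There is a partial computable function $s$ with positive integer values,
defined at every sequence that is not stationary random, such that for all
$\omega$ and $n$
$$
|\{k:0\le k<n,\ s(T^k\omega)\le n\}|\le\epsilon n.
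$$
\end{lemma}
{\it Proof}. Let $V_u=C_0\cup\dots\cup C_u$. By Lemma~\ref{lem-comp} compute
$L_u$ with $A_{L_u}V_u<\epsilon/2$ everywhere. Passing to multiples, we make
$L_u$ strictly increasing. Put $s(y)=L_u$ for the least $u$ with $y\in V_u$.

If $n<L_0$, the set in question is empty. Otherwise let $u$ be the largest
index with $L_u\le n$. Each counted $k$ is a visit to $V_u$, and $[0,n)$ is
covered by at most $2n/L_u$ intervals of length $L_u$. $\triangle$

Join each $y\in X$ to $Ty$ by an edge. Let $\rho$ be the distance in this graph
and $B(y,r)$ the closed ball of radius $r$. This ball is finite, and its points
can be listed effectively from $y$. In $\hat\Omega$ they are the $T^ky$ with
$|k|\le r$. In $\Omega$ they are obtained by deleting or prepending a first
digit at most $r$ times.

Fix $\omega$ and let $O$ be its connected component. A \emph{clock} is a
function $s:O\to\{1,2,\dots\}$, computable or not, such that for every $n$ at
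most $n/10$ of the numbers $k\in[0,n)$ satisfy $s(T^k\omega)\le n$. A point
$y=T^k\omega$ is \emph{$n$-good} if $0\le k<n<s(y)$. A statement holds
\emph{at late points} if, for all sufficiently large $n$, it holds at all
$n$-good points.

Given a clock, define radii
$$
r_0(y)=0,\qquad r_{i+1}(y)=r_i(y)+2\max\{s(z):z\in B(y,r_i(y))\},
$$
and put $R_j=r_j(\omega)$. A good point does not know the numbers $R_j$, but
its own radii interleave with them.

\begin{lemma}\label{lem-inter}
Let $y$ be $n$-good and $i\ge0$. If $R_j\le n$, then $R_{j+i}\le r_{i+1}(y)$.
If $n\le R_j$, then $r_i(y)\le R_{j+i}$.
\end{lemma}
{\it Proof}. If $r_a(z)+\rho(z,z')\le r_b(z')$, then
$B(z,r_a(z))\subseteq B(z',r_b(z'))$, and therefore
$r_{a+1}(z)+\rho(z,z')\le r_{b+1}(z')$. Iterate this implication. In the first
case start from $R_j+\rho(\omega,y)\le2n\le r_1(y)$. In the second start from
$r_0(y)+\rho(y,\omega)\le R_j$. $\triangle$

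Give $[0,1]^{\mathbb N}$ the metric
$\|x-x'\|=\sum_{i\ge1}2^{-i}|x_i-x'_i|$. Let $x(1),x(2),\dots$ be a sequence in
this space converging to a point $x$. Suppose that for all $y\in O$ and $t\ge1$
we have a rational vector $x_y(t)$ with finite support, and that at late points
\begin{equation}\label{eq-approx}
\|x_y(t)-x(t)\|\le1/t\quad\mbox{for all }t\ge s(y).
\end{equation}
The basic example comes from clopen sets $E_1,E_2,\dots$ that have limiting
frequencies along $\omega$:
\begin{equation}\label{eq-basic}
x(t)=(A_{t^2}E_i(\omega))_{i\ge1},\qquad x_y(t)=(A_{t^2}E_i(y))_{i\le t^2}.
\end{equation}
Indeed, for $y=T^k\omega$ and $t>k\ge0$ the error is at most
$k/t^2+2^{-t^2}\le1/t$.

Put
$$
\Delta[a,b]=\frac4a+\mathrm{diam}\{x(t):a\le t\le b\},\qquad
\Delta_j=\Delta[R_j,R_{j+3}].
$$
Define $\Delta^y[a,b]$ in the same way from $x_y(t)$. Let
$\psi(\delta)=\log\log(1/\delta)$ for $\delta\le1/2$, and $\psi(\delta)=0$
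otherwise. Each $y\in O$ measures the variation over a near and a far range of
scales:
$$
v(y)=\lfloor\psi(\Delta^y[r_1(y),r_3(y)])\rfloor,\qquad
v'(y)=\lfloor\psi(\Delta^y[r_3(y),r_7(y)])\rfloor.
$$
We define two binary functions on $O$, called the \emph{detectors} of the
sequence $x(t)$:
$$
f(y)=1\iff v'(y)\ge v(y)+4,\qquad g(y)=1\iff (v(y)\bmod60)<30.
$$
If $s$ and $x_y(t)$ are computable, the detectors are observables defined on
all of $O$.

The next lemma says that either a detector has oscillating averages or the
convergence is very fast on the scale of the radii. Its use of the minima $b_j$
is modelled on the true stages of Dekker~\cite{Dek54}.

\begin{lemma}\label{lem-limit}
Suppose that for each of the sequences $A_nf(\omega)$ and $A_ng(\omega)$ the
upper and lower limits differ by less than $1/2$. Then for all sufficiently
large $j$ we have $\Delta_{j+3}\le\Delta_j^2$ and
\begin{equation}\label{eq-rate}
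\|x(t)-x\|\le2^{-2^{j/4}}\quad\mbox{for all }t\ge R_j.
\end{equation}
\end{lemma}
{\it Proof}. Put $a_j=\psi(\Delta[R_j,R_{j+1}])$. Since $a_j\to\infty$, the
minima $b_j=\min_{i\ge j}a_i$ exist, are nondecreasing and tend to infinity.

Let $j$ be large and let $y$ be $R_j$-good. By Lemma~\ref{lem-inter},
\begin{gather*}
[R_{j+1},R_{j+2}]\subseteq[r_1(y),r_3(y)]\subseteq[R_j,R_{j+3}],\\
[R_{j+3},R_{j+6}]\subseteq[r_3(y),r_7(y)]\subseteq[R_{j+2},R_{j+7}].
\end{gather*}
By (\ref{eq-approx}), $\Delta/2\le\Delta^y\le2\Delta$ on both ranges of $y$.
The quantity $\Delta$ is monotone under inclusion, and
$\Delta[a,c]\le\Delta[a,b]+\Delta[b,c]$. Also
$\psi(\delta)-\psi(10\delta)\to0$ as $\delta\to0$. Consequently
\begin{gather}
\max\{b_j,\psi(\Delta_j)\}-2<v(y)<a_{j+1}+1,\label{eq-v}\\
b_{j+2}-2<v'(y)<\psi(\Delta_{j+3})+1.\label{eq-w}
\end{gather}

We claim that $b_{j+1}-b_j\ge7$ infinitely often. Suppose not. Then every
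sufficiently distant real segment of length 7 contains a value of the sequence
$b$. This value has the form $b_{j+1}=a_{j+1}$ with $j$ large. By (\ref{eq-v}),
all $R_j$-good points satisfy $b_{j+1}-9<v(y)<b_{j+1}+1$. If the segment is
$[60m+10,60m+17]$, they all have $g=1$. If it is $[60m+40,60m+47]$, they all
have $g=0$. So $A_ng(\omega)$ is infinitely often at least $9/10$ and
infinitely often at most $1/10$. This contradiction proves the claim.

If $b_{j+2}\ge b_{j+1}+7$, then $a_{j+1}=b_{j+1}$. By (\ref{eq-v}) and
(\ref{eq-w}), every $R_j$-good point then satisfies $v'(y)>b_{j+1}+5>v(y)+4$.
Hence $\limsup_nA_nf(\omega)\ge9/10$, and so $\liminf_nA_nf(\omega)>2/5$.

It follows that for \emph{every} large $j$ some $R_j$-good point $y$ has
$f(y)=1$. For this point,
$$
\psi(\Delta_{j+3})>v'(y)-1\ge v(y)+3>\psi(\Delta_j)+1.
$$
Thus $\Delta_{j+3}\le\Delta_j^2$. Since $\Delta_j\to0$, there is a constant $c$
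with $\Delta_j\le2^{-2^{j/3-c}}$ for large $j$. Now (\ref{eq-rate}) follows
from $\|x(t)-x\|\le\sum_{i\ge j}\Delta_i$ for $t\ge R_j$. $\triangle$

\subsection{Construction of a common oracle}\label{sec-constr}

Assume now that no point of $O$ is stationary random and that $\omega$ is
generic for a stationary measure $Q$. Let $s$ be the computable clock of
Lemma~\ref{lem-clock}. Define
$$
\tau(i)=\min\Bigl\{a:\sum_{u\ge a}Q(C_u)\le2^{-i}\Bigr\}.
$$
Neither $Q$ nor $\tau$ need be computable. We show that, unless certain
averages diverge, all late points compute this same function $\tau$.

\begin{lemma}\label{lem-tau}
There are four observables and a partial computable function
$(y,i)\mapsto\tau_y(i)$, all independent of $\omega$, with the following
properties under the above assumptions. They are defined for all $y\in O$ and
all $i$. If the averages of the four observables converge at $\omega$, then
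$\tau_y=\tau$ at late points $y$.
\end{lemma}
{\it Proof}. Put $t(y,i)=2^{i+1}r_{i+1}(y)$. Suppose that (\ref{eq-rate}) holds
for some sequence $x(t)$. For any fixed $j_0$, Lemma~\ref{lem-inter} gives
$t(y,i)\ge R_{j_0+i}$ for all $i$ at late points. Taking $j_0$ large and using
(\ref{eq-approx}), we obtain at late points, for all $i$,
\begin{equation}\label{eq-know}
\|x(t(y,i))-x\|\le2^{-i-1},\qquad\|x_y(t(y,i))-x\|\le2^{-i}.
\end{equation}

The first two observables are the detectors of (\ref{eq-basic}), where $E_i$ is
a computable list of all clopen sets. By Lemma~\ref{lem-limit} and
(\ref{eq-know}), there is an algorithm which, given $y\in O$, a clopen set $E$
and a precision, always returns a rational number, and at late points this
number approximates $Q(E)$ with the required precision.

Now define a second sequence $x(t)$. Its first coordinate is
$\sum_{u<t}Q(C_u)$. Its other coordinates are indexed by pairs $(a,i)$ and equal
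$$
\min\Bigl\{1,\ t\cdot\max\Bigl\{0,\sum_{a\le u<t}Q(C_u)-2^{-i}\Bigr\}\Bigr\}.
$$
The coordinate $(a,i)$ tends to 1 if $a<\tau(i)$, and is always 0 otherwise. So
$x(t)$ converges. The preceding algorithm yields computable vectors $x_y(t)$,
defined for all $y\in O$, that satisfy (\ref{eq-approx}) at late points. The
other two observables are the detectors of this sequence. So (\ref{eq-know})
holds for it too.

By the second inequality in (\ref{eq-know}), a late point decides whether
$a\ge\tau(i)$ by rounding an approximation to the coordinate $(a,i)$ of $x$.
The first inequality, applied to the first coordinate, gives
$\tau(i)\le t(y,i)$. Let $\tau_y(i)$ be the least $a\le t(y,i)$ for which the
rounding answers ``$a\ge\tau(i)$'', or 0 if there is none. This search is
bounded, so it halts for all $y\in O$. $\triangle$

\subsection{Proof of Theorem~\ref{th-main}}\label{sec-main}

Proposition~\ref{pr-count} gives (i)$\Leftrightarrow$(iii), and
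Proposition~\ref{pr-forward} gives (i)$\Rightarrow$(ii).

Suppose that $\omega\in\hat\Omega$ is a collective and is not stationary
random. Then no point of $O$ is stationary random, and $\omega$ is generic for
some $Q$. By Lemma~\ref{lem-tau}, $\tau_y=\tau$ at late points. We use $\tau$
to build a second clock whose radii grow too slowly for Lemma~\ref{lem-limit}
to hold.

{\it The second clock}. Put $u_0=0$, and for $j\ge1$
$$
\theta_j=2^{-2j-11},\qquad u_j=\max\{u_{j-1}+1,\ \tau(j(2j+11)+1)\},\qquad
D_j=\bigcup_{u_j\le u<u_{j+1}}C_u.
$$
Then $Q(D_j)\le\theta_j^j/2$, and $\omega\in D_j$ for infinitely many
$j$.\footnote{Grouping a cover of a null set into finite blocks of rapidly
decreasing measure is a familiar device; compare
Bartoszy\'nski~\cite{Bar88}.}

Let $0\le b<j$. A \emph{drop of type $(j,b)$} is a pair of nonempty intervals
$I\subseteq I'$ such that the frequency of visits to $D_j$ is at least
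$\theta_j^b$ in $I$ and at most $\theta_j^{b+1}$ in $I'$. Let $s'(T^k\omega)$ be
the least $n\ge1$ such that either $n=s(T^k\omega)$, or there is a drop of type
$(j,b)$ with
$$
j\le n,\qquad I'\subseteq[k-n,k+n],\qquad\mathrm{dist}(k,I)\le|I|.
$$
This definition does not depend on the choice of origin on the trajectory.

We check that $s'$ is a clock. Fix $n$ and a type $(j,b)$, and consider all
drops of this type with $I'\subseteq[-n,2n)$. Some subfamily of their intervals
$I'$ has the same union and covers each integer at most twice. Its total length
is at most $6n$, so the union contains at most $6n\theta_j^{b+1}$ visits to
$D_j$. Among the intervals $I$ choose, longest first, a disjoint subfamily such
that each $I$ meets a chosen interval at least as long. The chosen intervals
lie in that union and have frequency at least $\theta_j^b$. So their total
length is at most $6n\theta_j$. Enlarged five times, they cover every $k$ with
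$\mathrm{dist}(k,I)\le|I|$ for some $I$. Summing over the types, the number of
$k\in[0,n)$ with $s'(T^k\omega)\le n$ is at most
$$
\epsilon n+30n\sum_{j\ge1}j\theta_j\le2\epsilon n.
$$

{\it Application of Lemma~\ref{lem-limit}}. From now on $R_i$ denotes the radii
of $s'$. Consider the detectors, for the clock $s'$, of two sequences: the zero
sequence $x(t)=x_y(t)=0$, and the sequence (\ref{eq-basic}) with $E_j=D_j$.

The value of each detector at $y$ is computed from $y$ and $\tau$. The search
defining $s'(z)$ is bounded by $s(z)$. Hence this computation halts for every
$y\in O$ even if $\tau$ is replaced throughout by an arbitrary total function.
Replace it by $\tau_y$. We get an observable defined on $O$, and its averages
converge because $\omega$ is a collective. This observable agrees with the
detector at late points of $s$, hence at all but $\epsilon n$ of the first $n$
positions for large $n$. So the upper and lower limits of the averages of the
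detector differ by at most $2\epsilon$, and Lemma~\ref{lem-limit} applies to
both sequences.

For the zero sequence $\Delta_i=4/R_i$. Thus $R_{i+3}\ge R_i^2/4$, and hence
\begin{equation}\label{eq-square}
R_{i+6}\ge R_i^2\quad\mbox{for all large }i.
\end{equation}

Take a large $j$ with $\omega\in D_j$, and put $i=\lfloor j/4\rfloor$ and
$\theta=\theta_j$. For the second sequence, (\ref{eq-rate}) gives
$$
A_{t^2}D_j(\omega)\le Q(D_j)+2^j2^{-2^{i/4}}\le\theta^j
\quad\mbox{for all }t\ge R_i.
$$
Taking $t=\lceil\sqrt n\,\rceil$, so that $n\le t^2\le4n$, we obtain
\begin{equation}\label{eq-small}
A_nD_j(\omega)\le4\theta^j<\theta^{j-1}\quad\mbox{for all }n\ge R_i^2.
\end{equation}

{\it The contradiction}. For $0\le b\le j$ let $m_b$ be the largest $n$ with
$A_nD_j(\omega)\ge\theta^b$. It exists because $A_1D_j(\omega)=1$ and
$Q(D_j)<\theta^b$. The visits in $[0,m_b)$ alone show that
$m_{b+1}\ge m_b/\theta$. In particular, $m_1\ge j$.

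For $b<j$ the intervals $[0,m_b)\subseteq[0,m_{b+1}]$ form a drop. Therefore
$s'(T^k\omega)\le2m_{b+1}$ whenever $|k|\le m_b$. If $R_l\le m_b$ and
$b+2\le j$, it follows that
$$
R_{l+1}\le m_b+4m_{b+1}\le m_{b+2}.
$$
By induction, $R_l\le m_{2l}$ whenever $2l\le j$. Since $j$ is large,
$2i+12\le j-1$. Now (\ref{eq-small}) and (\ref{eq-square}) give
$$
m_{j-1}<R_i^2\le R_{i+6}\le m_{2i+12}\le m_{j-1}.
$$
This contradiction proves (ii)$\Rightarrow$(i). $\triangle$

\subsection{Instability for the one-sided Bernoulli shift}\label{sec-one}

The clock $s'$ reads digits to the left of its position, so it is not available
on $\Omega$. Instead we make most positions of some interval $[0,p)$ find its
right endpoint. This endpoint is a last maximum of partial sums, as in the
rising sun lemma of F.~Riesz.

{\it Proof of Theorem~\ref{th-one}}. If $\omega$ is Martin-L\"of random, then
$A_nU(\omega)\to B_{1/2}(U)$ for every effectively open $U$
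(\cite[Theorem 8]{BDHMS12}, \cite{FGMN12}). So (i) implies (ii). Clearly (ii)
implies (iii) and (iv).

Let $\omega$ be normal and not Martin-L\"of random. All points of $O$ share
these two properties, so by Proposition~\ref{pr-generic} none is stationary
random. Thus Section~\ref{sec-constr} applies with $Q=B_{1/2}$. We add to the
four observables of Lemma~\ref{lem-tau} two more, $f_0$ and $f_1$, also
independent of $\omega$ and defined on $O$. Let $U_1,\dots,U_6$ be the
effectively open sets on which these six observables take the value 1. Assuming
that the averages of the first four converge, we show that those of $f_0$ or
$f_1$ diverge. This refutes both (iii) and (iv).

{\it Construction}. Put
$$
\eta_1=1/2,\qquad\delta_j=\epsilon2^{-j-3}\eta_j,\qquad\eta_{j+1}=\delta_j/2.
$$
Start with $c_{-1}=c_0=1$, $u_0=0$ and $H_0=\emptyset$. Once $c_{j-2}$ is known,
let $\ell_j=jc_{j-2}$, let $i_j$ be the least integer with
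$2^{\ell_j-i_j}\le\delta_j/2$, and let $u_j=\max\{u_{j-1}+1,\tau(i_j)\}$.

At step $j\ge1$ we know $c_{j-1}$, and hence $u_j$ and $u_{j+1}$. Define the
clopen sets
\begin{gather*}
D_j=H_{j-1}\cup\bigcup_{0\le k<\ell_j}\ \bigcup_{u_j\le u<u_{j+1}}T^kC_u,\\
H_j=\{y:A_{L_j}D_j(y)>B_{1/2}(D_j)+\delta_j\}.
\end{gather*}
Here $L_j$ is the least number for which $B_{1/2}(H_j)\le\delta_{j+1}/2$; it
exists by ergodicity. Finally put
$$
c_j=\lceil(L_j+2(j+1)c_{j-1})/\delta_j\rceil.
$$
Since $B_{1/2}(T^kC)\le2^kB_{1/2}(C)$, we have $B_{1/2}(D_j)\le\delta_j$.

Every step halts with any total function in place of $\tau$. Let $D_j^y$ be the
sets obtained from $\tau_y$. At late points $D_j^y=D_j$. Let $d_j(y)$ be the
largest $d\in[0,s(y)]$ that maximizes
$$
|\{k:0\le k<d,\ T^ky\in D_j^y\}|-\eta_jd.
$$
For $e\in\{0,1\}$ take the least $j\in[1,s(y)]$ with $j\equiv e\pmod2$ and
$d_j(y)>0$, and put $f_e(y)=\lfloor\log d_j(y)\rfloor\bmod2$. If there is no
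such $j$, put $f_e(y)=0$.

{\it Choice of the endpoint}. Let $N_j(n)$ be the number of visits of $\omega$
to $D_j$ in $[0,n)$. Let $q_j$ be the largest $n\ge0$ with
$N_j(n)\ge4\delta_jn$. Let $p_j$ be the largest $n\ge0$ that maximizes
$N_j(n)-\eta_jn$. Both exist by normality. We claim that for infinitely many $j$
\begin{equation}\label{eq-peak}
p_j\ge j\quad\mbox{and}\quad p_j>q_i\mbox{ for all }i\le j-2.
\end{equation}

First suppose that $q_i\le Kc_i$ for some $K$ and all $i$. For infinitely many
$j$ we have $\omega\in C_u$ with $u_j\le u<u_{j+1}$. Then $N_j(n)=n$ for
$n\le\ell_j$, so $p_j\ge jc_{j-2}$. This gives (\ref{eq-peak}) for $j>K$.

Now suppose that $q_i/c_i$ is unbounded. Then infinitely many $j$ satisfy
$q_j/c_j\ge1$ and $q_j/c_j\ge q_i/c_i$ for all $i<j$. For such $j$ put $n=q_j$,
so that $L_j\le\delta_jn$. Outside $H_j\subseteq D_{j+1}$ we have
$A_{L_j}D_j\le2\delta_j$. Hence
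$$
3\delta_jn\le N_j(n)-L_j\le\sum_{k=0}^{n-1}A_{L_j}D_j(T^k\omega)
\le2\delta_jn+N_{j+1}(n).
$$
Thus $N_{j+1}(n)-\eta_{j+1}n\ge\delta_jn/2$. The maximum of this function is at
most $p_{j+1}$, so
$$
p_{j+1}\ge\delta_jq_j/2\ge(j+1)c_{j-1}q_j/c_j.
$$
The right side is at least $j+1$ and exceeds $q_i$ for $i\le j-1$. So
(\ref{eq-peak}) holds for $j+1$, and the claim is proved.

{\it Divergence}. Infinitely many $j$ in (\ref{eq-peak}) have the same parity
$e$. Take a large one and put $p=p_j$. At a $p$-good point $y=T^k\omega$ we
have $\tau_y=\tau$, $j\le s(y)$ and $p-k\le s(y)$. Since $p$ is the last global
maximum, $d_j(y)=p-k>0$.

Smaller indices rarely interfere. Let $i\le j-2$. If $d_i(y)>0$ at such a
point, then $k$ begins an interval in which $D_i$ has frequency at least
$\eta_i$. Moving from left to right, cover these $k<p$ by disjoint intervals of
this kind, of total length $\Lambda$. They lie in $[0,p+\Lambda)$. Since
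$p>q_i$,
$$
\eta_i\Lambda\le N_i(p+\Lambda)<4\delta_i(p+\Lambda).
$$
As $4\delta_i\le\eta_i/2$, we get
$\Lambda\le8\delta_ip/\eta_i=\epsilon2^{-i}p$. Summing over $i$ and adding the
positions that are not good, we see that
$$
f_e(T^k\omega)=\lfloor\log(p-k)\rfloor\bmod2
$$
for all but $2\epsilon p$ of the numbers $k\in[0,p)$.

Let $2^{m+1}\le p<2^{m+2}$. The conditions $\lfloor\log(p-k)\rfloor=m-1$ and
$\lfloor\log(p-k)\rfloor=m$ define two subintervals of $[0,p)$, each longer
than $p/8$. The mean of $f_e(T^k\omega)$ is at most $16\epsilon$ on one and at
least $1-16\epsilon$ on the other. If $A_nf_e(\omega)$ converged, both means
would tend to its limit as $p\to\infty$. Hence it diverges. $\triangle$

{\it Proof of Corollary~\ref{cor-inst}}. If $\omega$ is not normal, coding by
block frequencies shortens infinitely many prefixes by a fixed proportion. So
$dm(\omega^n)=o(n)$ implies normality, and the first assertion follows from
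Theorem~\ref{th-one}.

Suppose that all six laws are stable, with functions $\sigma_1,\dots,\sigma_6$.
Choose an infinite computable set of positions whose counting function
satisfies $z(n)\le\min\{\sqrt n,\sigma_1(n),\dots,\sigma_6(n)\}+O(1)$. Let
$\omega$ be Martin-L\"of random for the computable measure that puts zeros at
these positions and independent fair bits elsewhere. By the Levin--Schnorr
theorem~\cite{LiV97}, $dm(\omega^n)=z(n)+O(1)$. All six limits then exist by
stability, although the deficiency is unbounded and $o(n)$. This contradicts
the first assertion. $\triangle$

\end{document}
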